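# HIDDEN VARIABLES IN INTEGRAL MATCHING: SHARP OVERFITTING THRESHOLDS FOR UNREGULARIZED POLYNOMIAL ODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many hidden variables allow integral matching to fit arbitrary smooth data. We consider polynomial ODEs of degree $d\ge2$ with unrestricted coefficients, $p$ observed and $q\ge1$ hidden components, and study the infimum of the loss on a subinterval with $K\to\infty$ Radau nodes. Let $r=\binom{q+d}{d}-1$. For smooth data that satisfy no first-order algebraic differential equation on any interval, the infimum is zero if $p\le q$, of exact order $K^{-2}$ if $q<p\le r$, and of order one if $p>r$. If the observed states are optimized too, the last order drops to $K^{-1}$. These orders persist when the hidden collocation equations are imposed exactly. For generic quadratic systems with $p\ge2$ and one penalized hidden component, we also find the worst-case noise tolerance of the global fit: it is of order $1/K$, the amplitude at which noise can corrupt derivatives at the nodes.

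## 1 INTRODUCTION

Integral matching identifies an ODE by comparing increments of the data with integrals of the learned vector field. It needs no ODE solver and no derivative of the data. The paper *ODE Parameter Identification: An Integral Matching Approach*, cited below as [IM], computes the integrals by Radau collocation and handles hidden components by optimizing their values at the nodes. We ask how many hidden components this loss can accommodate before a small value stops saying anything about the data.

### 1.1 PROBLEM STATEMENT

Let $x\in\mathbb R^p$ be observed and $z\in\mathbb R^q$ be hidden. A model is a system
$$\dot x=F(x,z),\qquad \dot z=G(x,z),$$
where $F,G$ are arbitrary polynomials of total degree at most $d$.

Rescale a subinterval to $[0,1]$. Let $\tau_0=0$ and let $\tau_1<\dots<\tau_K=1$ be the Legendre-Gauss-Radau nodes. For $g=(g_1,\dots,g_K)$, let $Ig$ be its interpolant of degree at most $K-1$, and put
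$$(Ag)_j=\int_0^{\tau_j}Ig\,dt,\qquad \|g\|_K^2=\frac1K\sum_{j=1}^K|g_j|^2 .$$
For a function $u$ of time we write $u_j=u(\tau_j)$.

A *fit* is a model together with node values $(X_j,Z_j)_{j=0}^K$. With $F_j=F(X_j,Z_j)$ and $G_j=G(X_j,Z_j)$, its observed and hidden residuals are
$$R_j=X_j-X_0-(AF)_j,\qquad H_j=Z_j-Z_0-(AG)_j .$$
For data $y:[0,1]\to\mathbb R^p$ we consider two losses:
$$\mathcal L=\|R\|_K^2+\mu\|H\|_K^2,\qquad\text{with } X_j=y_j, \tag{1a}$$
$$\mathcal J=\frac1K\sum_{j=0}^K|X_j-y_j|^2+\|R\|_K^2+\mu\|H\|_K^2,\qquad\text{with } X \text{ free}. \tag{1b}$$
The weight $\mu\in[0,\infty]$ is fixed, and $\mu=\infty$ means the constraint $H=0$. The infima over all fits are $L_K(y)$ and $J_K(y)$, so $J_K\le L_K$.

**Note:** For $\mu=1$, (1a) is the partially observed loss of [IM, Section 5] on one subinterval, divided by $K$. Likewise, (1b) is its Problem (6) with observations at the nodes.

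We call a smooth curve $y$ *free* if no nonzero polynomial in $(t,y,\dot y)$ vanishes identically on an interval. An example is $y^{(i)}=e^{a_it}+e^{b_it}$ with $2p$ rationally independent exponents. When $p>q$, no model generates a free curve (see Section 3.3), so the loss ought to reject it.

### 1.2 CONTRIBUTIONS

Counting unknowns suggests that $q$ hidden variables can absorb $q$ observed equations. For integral matching, the correct count is the number of nonconstant monomials in them,
$$r=\binom{q+d}{d}-1 .$$
Our main contributions are:

1. **Exact thresholds:** For $p,q\ge1$, $d\ge2$ and every free curve, we find the orders of $L_K$ and $J_K$ (Table 1). The Lorenz63 experiment of [IM] has $(p,q,d)=(2,1,2)$, so $p=r$. In a quadratic model of dimension 40, seven hidden components can fit any smooth data for the other 33 as $K\to\infty$.

2. **Independence of the hidden penalty:** The orders are the same for all $\mu\in[0,\infty]$. Enforcing the hidden equations more strongly does not remove the overfitting.

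3. **Noise tolerance:** For generic quadratic systems with $p\ge2$, $q=1$ and $\mu<\infty$, near-minimizers of (1a) recover the observed equations, up to an affine change of the hidden variable, under all noise of size $o(1/K)$. They can fail under any larger order of noise. For $p=2$ they also fail under independent Gaussian noise of bounded size $\sigma\gg\sqrt{\log K}/K$.

**Plan:** Section 2 reviews related work and collocation. Section 3 proves the thresholds, Section 4 treats noise, and Section 5 discusses the scope of the results.

## 2 BACKGROUND AND RELATED WORK

Table 1: Order of the infimum for a free curve, with $q\ge1$ and $d\ge2$. Gradient matching denotes $\|\dot y-F(y,Z)\|_K^2$ with $Z$ free.

| LOSS | $p\le q$ | $q<p\le r$ | $p>r$ |
|---|---|---|---|
| GRADIENT MATCHING | $0$ | $1$ | $1$ |
| INTEGRAL MATCHING (1a) | $0$ | $K^{-2}$ | $1$ |
| JOINT INTEGRAL MATCHING (1b) | $0$ | $K^{-2}$ | $K^{-1}$ |

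**Surrogate methods:** Gradient matching goes back to Varah (1982). Integral formulations avoid its sensitivity to noise when the state is fully observed, see Dattner and Klaassen (2015); Schaeffer and McCalla (2017); Messenger and Bortz (2021). Saran et al. (2026) illustrate this advantage with a small, fast sinusoidal perturbation. Section 4 shows that the same perturbation can defeat the integral loss once a component is hidden.

**Hidden variables:** Ribera et al. (2021), Lu et al. (2022) and Hsu et al. (2025) learn polynomial equations jointly with hidden states, and the first of these suggests integral formulations as a route to greater robustness. That a latent prediction loss can be reduced by collapsing the latent variables is well known, see for instance Huang (2026). Collapse alone explains only the column $p\le q$, for finite $\mu$. Universal differential equations, Rubel (1981); Bournez and Pouly (2020), approximate arbitrary functions by exact solutions, but give no thresholds for a collocation loss. We know of no earlier matching bounds for (1a) or (1b).

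**Relaxation:** Our constructions use four classical ideas. Fast switching convexifies a set of velocities, Warga (1962). Greedy rounding keeps its integrated error of the order of the mesh, Daubechies and DeVore (2003); Sager et al. (2012). Products of fast oscillations have nonzero averages, Kurzweil and Jarník (1987). A stiff filter differentiates its input, Khalil and Praly (2014). We also exploit the known nonuniqueness of solutions of implicit schemes, see Green et al. (2019). What is new is the resulting classification, with lower bounds that are uniform over unbounded coefficients.

### 2.1 COLLOCATION METHODS

Constants $C$ and those implicit in $O(\cdot)$ and $\asymp$ do not depend on $K$. We write $O(K^{-\infty})$ for a quantity that is $O(K^{-m})$ for every $m$.

The Radau weights $w_j$ are positive, and the quadrature is exact up to degree $2K-2$. The nodes $\tau_1,\dots,\tau_K$ are the zeros of $\omega(t)=(1-t)P^{(1,0)}_{K-1}(2t-1)$, and $|\omega(0)|=1$. With $m_j=\min(j,K+1-j)$, the standard estimates for Jacobi zeros and Christoffel numbers, Szegő (1975); Nevai (1979), give
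$$w_j\asymp\tau_j-\tau_{j-1}\asymp \frac{m_j}{K^2},\qquad \tau_j(1-\tau_j)\asymp\frac{m_j^2}{K^2}\quad(\text{the latter for } j<K). \tag{2}$$

Let $\mathcal M=\{j:\tau_j\in[\frac14,\frac34]\}$ and $\psi(t)=t^{-3/4}(1-t)^{-1/4}$. We have $\dot\omega=-KP^{(0,1)}_{K-1}(2t-1)$. In Darboux's formula, Szegő (1975, Theorem 8.21.8), the phases of these two Jacobi polynomials differ by $\pi/2$. Hence
$$\dot\omega(\tau_j)=(-1)^{K+1-j}\sqrt{K/\pi}\,\big(\psi_j+O(1/K)\big),\qquad j\in\mathcal M. \tag{3}$$

Exactness and the Cauchy-Schwarz inequality give, as in Hager et al. (2016),
$$|(Ag)_j|^2\le\int_0^1|Ig|^2=\sum_kw_k|g_k|^2\le\max_k|g_k|^2. \tag{4}$$

A family of functions is *resolved* if its members are uniformly within $O(K^{-\infty})$ of polynomials of degree at most $K-3$. Functions $\alpha(t)\cos(\Omega t+\varphi)$, with $\alpha$ in a bounded subset of $C^\infty$ and $|\Omega|\le K/8$, are resolved. To see this, apply Jackson's theorem to $\alpha$ and Taylor's formula at $t=1/2$ to the cosine, each with degree $\lfloor K/2\rfloor-2$. If $\dot u$ is resolved, (4) gives
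$$u_j-u_0-(A\dot u)_j=O(K^{-\infty}). \tag{5}$$

## 3 THRESHOLDS FOR SMOOTH DATA

### 3.1 THEORETICAL FOUNDATIONS

The first two lemmas show that switching among finitely many velocities costs only $O(1/K)$ after integration. Write $S_j=\sum_{k\le j}w_kg_k$, with $S_0=0$.

**Lemma 3.1.** *Let $\Gamma_1,\dots,\Gamma_K$ be finite subsets of the ball of radius $B$ in $\mathbb R^m$, each with a convex hull containing the unit ball. There are $g_j\in\Gamma_j$ with $|S_j|\le C_Bw_j$ for all $j$.*

**Lemma 3.2.** *If $|S_j|\le Bw_j$ for all $j$ and $\beta$ is a matrix-valued $C^1$ function, then $\|A(\beta g)\|_K\le CB\|\beta\|_{C^1}/K$.*

The third lemma goes in the opposite direction. Integration loses at most a factor $K$ on the middle nodes, apart from one alternating mode.

**Lemma 3.3.** *Let $E$ be a vector polynomial of degree at most $K$, and let $\varepsilon^2=K^{-1}\sum_{j=0}^K|E_j|^2$.*

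*i) There is a constant vector $\gamma$ such that, for $j\in\mathcal M$,*
$$\dot E_j=(-1)^j\psi_j\gamma+\xi_j,\qquad \frac1K\sum_{j\in\mathcal M}|\xi_j|^2\le CK^2\varepsilon^2 .$$

*ii) If $\phi(0)=\phi(1)=0$ and $\dot\phi$ is resolved, then $\big|\sum_jw_j\phi_j\dot E_j\big|\le C(1+\|\dot\phi\|_\infty)\,\varepsilon$.*

The proofs are in Appendices A and B. Given a fit and a reference curve $u$ with $\dot u$ resolved, we apply Lemma 3.3 to
$$E(t)=X_0-u_0+\int_0^tI(F-\dot u).$$
By (5), with $R_0=0$,
$$\dot E_j=F_j-\dot u_j\quad(j\ge1),\qquad E_j=X_j-u_j-R_j+O(K^{-\infty})\quad(j\ge0). \tag{6}$$

### 3.2 MECHANISM AND QUALITATIVE DISCUSSION

Take $(p,q,d)=(2,1,2)$, $\mu=1$, and the model
$$\dot x=\Lambda\big(Kz,\ K^2z^2-\tfrac12\big),\qquad \dot z=0 .$$
All its solutions are straight lines. However, the values $Kz\in\{-1,0,1\}$ give three velocities whose convex hull contains the disc of radius $\Lambda/3$. By Lemmas 3.1 and 3.2, this model has loss $O(K^{-2})$ on every smooth plane curve of speed at most $\Lambda/3-1$.

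In this example the hidden equation is slightly violated. The next lemma shows that a stiff hidden equation can carry any switching sequence with no violation. Fix a set $\Sigma\supseteq\{-1,1\}$ of $d$ real numbers, and let $\chi(u)=\prod_{s\in\Sigma}(u-s)$ act componentwise.

**Lemma 3.4.** *Fix $K$, values $X_j$, symbols $s_0,\dots,s_K\in\Sigma^q$, a linear map $\Pi:\mathbb R^p\to\mathbb R^q$ and $\delta>0$. Put*
$$\zeta(x,z)=(z-\Pi x)/\delta,\qquad G=M\chi(\zeta).$$
*For all large $M$ there are hidden values with $H=0$, and $\zeta(X_j,Z_j)\to s_j$ as $M\to\infty$.*

*Proof.* The matrix $A$ is invertible: if $Ag=0$, then $\int_0^tIg$ has degree at most $K$ and $K+1$ zeros. Set $\zeta_0=s_0$. The equation $H=0$ reads
$$\chi(\zeta_j)=M^{-1}\big[A^{-1}\big(\Pi(X-X_0)+\delta(\zeta-\zeta_0)\big)\big]_j,\qquad 1\le j\le K.$$
At $M^{-1}=0$ it has the solution $\zeta_j=s_j$. The Jacobian there is diagonal and invertible, because $\chi$ has simple roots. The implicit function theorem concludes. $\square$

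### 3.3 THEORETICAL GUARANTEES AND ASYMPTOTIC BEHAVIOR

**Theorem 3.5.** *Let $p,q\ge1$, $d\ge2$, $\mu\in[0,\infty]$, and let $y$ be free. As $K\to\infty$:*

*i) if $p\le q$, then $L_K=J_K=0$;*

*ii) if $q<p\le r$, then $L_K\asymp J_K\asymp K^{-2}$;*

*iii) if $p>r$, then $L_K\asymp1$ and $J_K\asymp K^{-1}$.*

*The upper bounds hold for every smooth $y$.*

*Proof.* We prove the upper bounds with $H=0$ and the lower bounds without using $H$. This covers every $\mu$.

**Upper bounds for $p\le r$.** Take $X=y$. In Lemma 3.4, let $\Pi$ copy the first $\min(p,q)$ coordinates and set any others to zero. For the copied coordinates choose $F^{(i)}=G^{(i)}$. Since $H=0$,
$$R^{(i)}_j=(X_j^{(i)}-X_0^{(i)})-(Z_j^{(i)}-Z_0^{(i)})=-\delta(\zeta_j^{(i)}-\zeta_0^{(i)}).$$
This tends to zero when $M\to\infty$ and then $\delta\to0$, whatever the symbols. This proves i).

For ii), the symbols remain available for the last $p-q$ coordinates of $y$, which we denote by $\bar y$. There are $r-q$ nonconstant monomials in $\zeta$ of total degree at most $d$ with all exponents below $d$. Together with $1$ they are linearly independent on the grid $\Sigma^q$. Let $\Phi$ list $p-q$ of them. Then $\Phi(\Sigma^q)$ lies in no affine hyperplane, so its convex hull has an interior point $o$.

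Choose the last components of $F$ to be $\Lambda(\Phi(\zeta)-o)$. For a large $\Lambda$, independent of $K$, the sets
$$\Gamma_j=\Lambda(\Phi(\Sigma^q)-o)-\dot{\bar y}_j$$
satisfy Lemma 3.1, which selects the symbols. By Lemma 3.2 and (5), the limit of these residuals as $M\to\infty$ has norm $O(1/K)$. Thus $L_K=O(K^{-2})$.

**Upper bounds for $p>r$.** The zero model gives $L_K=O(1)$. For $J_K$, choose signs $s_j$ by Lemma 3.1 with $\Gamma_j=\{-1,1\}$. Use them as the symbols of $z^{(1)}$ in Lemma 3.4, with $\Pi=0$ and $\delta=1$. Put
$$F=\sqrt K\,z^{(1)}x,\qquad X_0=y_0,\qquad X_j=y_j+K^{-1/2}s_j\dot y_j .$$
As $M\to\infty$, $F_j\to\dot y_j+\sqrt K\,s_jy_j$. The limiting residual is $X-y-\sqrt K A(sy)+O(K^{-\infty})$, whose norm is $O(K^{-1/2})$ by Lemma 3.2. Thus $J_K=O(K^{-1})$.

**Lower bound $J_K\gtrsim K^{-2}$ for $p>q$.** Choose $D$ with $\binom{D+2p}{2p}>\binom{dD+p+q}{p+q}$. By counting dimensions, every model has a nonzero polynomial $T$ of degree at most $D$ such that
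$$T(x,F(x,z))\equiv0 .$$
In particular, no model generates a free curve.

Suppose that $K^2\mathcal J\to0$ along a sequence of fits. Apply (6) with $u=y$, so that $K\varepsilon\to0$. Lemma 3.3 gives
$$F_j=\dot y_j+(-1)^j\psi_j\gamma+\xi_j,\qquad j\in\mathcal M, \tag{7}$$
and both $\xi_j$ and $X_j-y_j$ tend to zero in mean square on $\mathcal M$. Each subinterval of $[\frac14,\frac34]$ contains a positive proportion of the nodes of even index. Hence each $t\in[\frac14,\frac34]$ is a limit of such nodes along which both errors vanish.

Normalize the nonzero polynomial $(s,x,v)\mapsto T(x,v+s\gamma)$ to have coefficient norm one. Along a subsequence it converges to some $T_\infty\ne0$. Passing to the limit along the chosen nodes gives
$$T_\infty(\psi(t),y(t),\dot y(t))=0\qquad\text{on }[\tfrac14,\tfrac34].$$
The product $\prod_{k=0}^3T_\infty(i^ks,x,v)$ is a nonzero real polynomial in $(s^4,x,v)$. Substituting $\psi^4=1/(t^3(1-t))$ and clearing denominators contradicts freeness.

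**Lower bounds for $p>r$.** Write $F=b_0(x)+\sum_{\alpha\ne0}b_\alpha(x)z^\alpha$. There are only $r<p$ vectors $b_\alpha$ with $\alpha\ne0$. Cramer's rule gives a nonzero polynomial vector $n(x)$ of degree at most $r(d-1)$ orthogonal to all of them. With $n_0=n\cdot b_0$,
$$n(x)\cdot F(x,z)=n_0(x). \tag{8}$$
Normalize $(n,n_0)$ to have coefficient norm one. By (6) with $u=y$,
$$n(y_j)\cdot\dot y_j-n_0(y_j)=-n(y_j)\cdot\dot E_j+\big[n(y_j)-n(X_j)\big]\cdot F_j+\big[n_0(X_j)-n_0(y_j)\big]. \tag{9}$$
Multiply (9) by $w_j\phi_j$, where $\phi$ is smooth and supported in $[\frac14,\frac34]$, and sum. By Lemma 3.3 ii), the first term on the right contributes $O(\varepsilon)$.

For (1a) the brackets vanish, so the sum tends to zero if $\mathcal L\to0$.

For (1b), suppose that $K\mathcal J\to0$. Then $\max_j|X_j-y_j|\to0$ and $\varepsilon\le C\sqrt{\mathcal J}+O(K^{-\infty})$. Lemma 3.3 i) still gives the decomposition (7), and (8) yields
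$$(-1)^j\psi_j\,n(X_j)\cdot\gamma=n_0(X_j)-n(X_j)\cdot(\dot y_j+\xi_j).$$
The right side has root mean square $O(1+K\varepsilon)$ on $\mathcal M$. On polynomials $Q$ of bounded degree, the forms $\sum_{\mathcal M}w_jQ(X_j)^2$ converge to $\int_{1/4}^{3/4}Q(y)^2$, which is positive definite by freeness. So the coefficients of the polynomial $n\cdot\gamma$ are $O(1+K\varepsilon)$. Substituting (7) for $F_j$, the brackets in (9) therefore contribute at most
$$C\sqrt{\mathcal J}\,(1+K\varepsilon)\longrightarrow0 .$$

In either case, a nonzero subsequential limit of $(n,n_0)$ satisfies $\int\phi\,(n(y)\cdot\dot y-n_0(y))=0$ for every $\phi$. This contradicts freeness. $\square$

The argument for $p>q$, with $\gamma=0$ and $\xi=F-\dot y$, also gives the lower bounds in the first row of Table 1. Its upper bounds follow from $F^{(i)}=z^{(i)}$ and $F=0$. Our constructions use the data only through a bound on the speed and the choice of large $M$ and small $\delta$. A single model therefore serves any finite family of subintervals, overlapping or not, with separate node values on each.

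## 4 EXTENSION TO NOISY OBSERVATIONS

When the data come from a true system, switching can fit the noise. We now take $q=1$, $d=2$, $p\ge2$ and $\mu<\infty$, and use the loss (1a).

Let $(x^*,z^*)$ solve a quadratic system on $[0,1]$ with observed equations
$$F^*(x,z)=a(x)+b(x)z+cz^2 .$$
We assume that $x^*$ lies in no affine hyperplane, and that $b(x)\notin\mathbb Rc$ for some $x$. The data are $y=x^*+\nu$.

Substituting $\lambda z+l(x)$ for $z$, with $\lambda\ne0$ and $l$ affine, leaves $R$ unchanged once the hidden values are transformed accordingly. We therefore measure the error of a fit by
$$\Delta(F)=\inf_{\lambda,l}\big\|F(x,\lambda z+l(x))-F^*(x,z)\big\|,$$
in a fixed norm on coefficients.

**Theorem 4.1.** *Under these assumptions there is $\eta>0$, depending only on the true system and trajectory, such that the following hold as $K\to\infty$.*

*i) Suppose that $c\ne0$ and that $t$ and the components of $(x^*,z^*)$ are algebraically independent. If $\max_j|\nu_j|=o(1/K)$, then $L_K=o(K^{-2})$, and every sequence of fits with $\mathcal L=o(K^{-2})$ has $\Delta(F)\to0$.*

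*ii) There is a vector $e$ with the following property. If $\sigma\to0$, $K\sigma\to\infty$ and $\nu(t)=\sigma\sin(t/\sigma)e$, then*
$$L_K\le C(K^{-2}+\sigma^4)=o(\sigma^2),$$
*whereas for large $K$ every fit with $\Delta(F)<\eta$ has $\mathcal L\ge\eta\sigma^2$.*

*iii) Suppose that $p=2$ and $c\neq0$. Let $\nu_0,\dots,\nu_K$ be independent $N(0,\sigma^2\mathrm{Id})$ vectors, with $\sigma$ bounded and $K\sigma/\sqrt{\log K}\to\infty$. With probability tending to one, $L_K\le1.1\,\sigma^2$, whereas every fit with $\Delta(F)<\eta$ has $\mathcal L\ge1.5\,\sigma^2$.*

The hypotheses of i) hold for almost every quadratic system and initial value whose solution exists on $[0,1]$, see Appendix C. Part ii) also covers Lorenz63 with its first two components observed, where $b=(0,-x^{(1)})$ and $c=0$, provided the observed curve is not contained in a line.

*Proof.* Parts i) and iii) are proved in Appendices C and D. For ii), take $e=c$ if $c\ne0$. Otherwise take $e$ linearly independent of some value of $b$. Thus $c=\theta e$ with $\theta\in\{0,1\}$.

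**Upper bound.** Put $V=2+\max (z^*)^2$ and
$$F=a(x)+b(x)z+e(z^2-V),\qquad G=0,\qquad v(t)^2=V-(1-\theta)(z^*)^2+\cos(t/\sigma)\ge1 .$$
Choose $g_j\in\{\pm v_j\}$ by Lemma 3.1 and set $Z_j=z^*_j+g_j$. Expanding,
$$F_j=\dot y_j+\rho_j+\beta_jg_j,\qquad \rho=F^*(y,z^*)-F^*(x^*,z^*),\qquad \beta=b(y)+2ez^* .$$
The function $\beta$ is bounded in $C^1$. The function $\rho$ is $\sigma\sin(t/\sigma)$ times a fixed smooth function, plus a constant multiple of $\sigma^2\sin^2(t/\sigma)$. It is resolved, as is $\dot y$, and its primitive is $O(\sigma^2)$. Lemma 3.2 and (5) give $\|R\|_K\le C(K^{-1}+\sigma^2)$. Rescaling $z$ makes $H$ arbitrarily small without changing $R$.

**Lower bound.** Let $\wedge$ be the determinant in two coordinates for which $b\wedge e\not\equiv0$. On some interval inside $(0,1)$, $b(x^*)\wedge e$ stays away from zero and has a fixed sign $\epsilon_1$.

After changing the hidden variable, a fit with $\Delta(F)<\eta$ has $F=\tilde a+\tilde bz+\tilde cz^2$ within $\eta$ of $F^*$. Put $N(t)=\tilde b(y)+2\tilde cz^*$. For every real $z$,
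$$N\wedge\big(F(y,z)-F(y,z^*)\big)=\big(\tilde b(y)\wedge\tilde c\big)(z-z^*)^2 . \tag{10}$$

The curve $x^*$ is analytic and lies in no hyperplane. By compactness there is $\kappa>0$ such that each affine function of norm one has modulus at least $\kappa$ along $x^*$ on some subinterval of length $\kappa$ of our interval. So for small $\sigma$ there are such a subinterval and a sign $\epsilon_2$ with $\epsilon_2\,\tilde b(y)\wedge\tilde c\ge0$ on it. There, (10) and (6) with $u=y$ give
$$\epsilon_2\,N_j\wedge\dot E_j\ \ge\ -\epsilon_1\epsilon_2\,|b(x^*_j)\wedge e|\cos(\tau_j/\sigma)-C(\eta+\sigma).$$

Let $\phi^0\ge0$ be a translate of a fixed bump function, supported in this subinterval. Put $\phi=\phi^0\,(1-\epsilon_1\epsilon_2\cos(t/\sigma))\ge0$. Multiply the inequality by $w_j\phi_j$ and sum. The oscillatory integrand is resolved, so the right side is at least
$$\tfrac12\int\phi^0\,|b(x^*)\wedge e|\,dt-C(\eta+\sigma)-O(K^{-\infty}).$$
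For small $\eta$ and large $K$, this exceeds a fixed positive constant. By Lemma 3.3 ii), applied to the components of $\phi N$, the left side is at most $C\varepsilon/\sigma$. Since $\varepsilon\le\|R\|_K+O(K^{-\infty})$, we obtain $\|R\|_K\ge\sigma/C$. Decreasing $\eta$ finishes the proof. $\square$

**Comparison with full observation:** When $q=0$, (1a) is a linear regression. By (4) and (5), noise of size $\sigma$ perturbs its columns and its response by $O(\sigma)+O(K^{-\infty})$. If the monomials are linearly independent along the trajectory, the parameter error is of the same order for small $\sigma$, with no condition on $K\sigma$. The threshold $1/K$ is thus created by the single hidden variable, even when $p>r$.

## 5 LIMITATIONS AND FURTHER WORK

Our results concern global infima as $K\to\infty$, with constants that depend on the data. We do not prove that gradient descent reaches the switching fits, so there is no conflict with the successful experiment at $K=30$ in [IM]. Theorem 4.1 i) recovers $F$ and makes no claim about $G$.

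The absence of bounds on the fit is essential, and imposing them gives a remedy.

**Proposition 5.1.** *Let $\mu>0$, and let the data converge uniformly to a continuous curve $x^*$. Suppose that $\mathcal L\to0$ as $K\to\infty$ along fits with uniformly bounded coefficients and hidden values. Then every limit of the models has an exact solution with observed part $x^*$.*

*Proof.* Pass to a subsequence along which the models $f_K=(F,G)$ converge to $f$. By (4), the polynomials $W_K=(X_0,Z_0)+\int_0^tIf_K(X,Z)$ have derivatives bounded in $L^2$. A further subsequence converges uniformly to some $W$.

Since the residuals vanish, $\|(X,Z)-W\|_K\to0$. So the observed part of $W$ is $x^*$, and (4) gives $If_K(X,Z)-If(W)\to0$ in $L^2$. Also $If(W)\to f(W)$ in $L^2$, by (4) and Weierstrass's theorem. Hence $W(t)=W(0)+\int_0^tf(W)$. $\square$

It remains open how quickly these bounds may grow with $K$ before overfitting returns.

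## 6 CONCLUSION

For unregularized polynomial models, integral matching lets each monomial in the hidden variables act as a separate input. This moves the overfitting threshold from $q$ to $\binom{q+d}{d}-1$ observed components, and removes it when the observed states are optimized too. For generic quadratic systems, one hidden variable already reduces the worst-case noise tolerance of the global fit to order $1/K$.

## REFERENCES

[IM] Anonymous. ODE parameter identification: an integral matching approach. Manuscript.

O. Bournez and A. Pouly. A universal ordinary differential equation. *Log. Methods Comput. Sci.*, 16, 2020.

I. Dattner and C. Klaassen. Optimal rate of direct estimators in systems of ordinary differential equations linear in functions of the parameters. *Electron. J. Stat.*, 9, 2015.

I. Daubechies and R. DeVore. Approximating a bandlimited function using very coarsely quantized data. *Ann. of Math.*, 158, 2003.

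K. Green, G. Patrick and R. Spiteri. On theoretical upper limits for valid timesteps of implicit ODE methods. arXiv:1912.08900, 2019.

W. Hager, H. Hou, S. Mohapatra and A. Rao. Convergence rate for a Radau hp collocation method applied to constrained optimal control. arXiv:1605.02121, 2016.

A. Hsu et al. A joint optimization approach to identifying sparse dynamics using least squares kernel collocation. arXiv:2511.18555, 2025.

Y. Huang. SJEPA: learning elegant latent dynamics with hybrid symbolic-neural predictors. arXiv:2608.04060, 2026.

H. Khalil and L. Praly. High-gain observers in nonlinear feedback control. *Int. J. Robust Nonlinear Control*, 24, 2014.

J. Kurzweil and J. Jarník. Limit processes in ordinary differential equations. *Z. Angew. Math. Phys.*, 38, 1987.

P. Lu, J. Ariño and M. Soljačić. Discovering sparse interpretable dynamics from partial observations. *Commun. Phys.*, 5, 2022.

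D. Messenger and D. Bortz. Weak SINDy: Galerkin-based data-driven model selection. *Multiscale Model. Simul.*, 19, 2021.

P. Nevai. Orthogonal polynomials. *Mem. Amer. Math. Soc.*, 213, 1979.

H. Ribera, S. Shirman, A. Nguyen and N. Mangan. Model selection of chaotic systems from data with hidden variables using sparse data assimilation. arXiv:2105.10068, 2021.

L. Rubel. A universal differential equation. *Bull. Amer. Math. Soc.*, 4, 1981.

S. Sager, H. Bock and M. Diehl. The integer approximation error in mixed-integer optimal control. *Math. Program.*, 133, 2012.

N. Saran et al. Integral formulation of QENDy for robust nonlinear system identification. arXiv:2606.11629, 2026.

H. Schaeffer and S. McCalla. Sparse model selection via integral terms. *Phys. Rev. E*, 96, 2017.

G. Szegő. *Orthogonal Polynomials*. AMS, 4th edition, 1975.

J. Varah. A spline least squares method for numerical parameter estimation in differential equations. *SIAM J. Sci. Stat. Comput.*, 3, 1982.

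J. Warga. Relaxed variational problems. *J. Math. Anal. Appl.*, 4, 1962.

SUPPLEMENTARY MATERIALS

## A PROOF OF THE SWITCHING LEMMAS

**Lemma 3.1.** Note that $B\ge1$. The hypothesis lets us choose $g_j\in\Gamma_j$ with $g_j\cdot S_{j-1}\le-|S_{j-1}|$. Then
$$|S_j|^2\le|S_{j-1}|^2-2w_j|S_{j-1}|+B^2w_j^2 .$$
Call $j$ a reset if $|S_{j-1}|\le B^2w_j$. At a reset, $|S_j|\le(B^2+B)w_j$. At any other index, $|S_j|\le|S_{j-1}|-w_j/2$.

The index $1$ is a reset. If $i\le j$ is the last one, then
$$0\le|S_j|\le(B^2+B)w_i-\tfrac12\sum_{i<k\le j}w_k .$$
If $m_i\le2m_j$, (2) concludes. Otherwise the $m_k$ in the sum take every integer value from $\lfloor m_i/2\rfloor$ to $m_i-1$, so they add up to at least $m_i^2/6$. By (2), the inequality then forces $m_i\le C_B$, and again $w_i\le C_Bw_j$. $\square$

**Lemma 3.2.** We may take $B=1$. Let $P_k$ be the orthonormal Legendre polynomials on $[0,1]$. They satisfy $|P_k|\le\sqrt{2k+1}$ and
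$$-\frac{d}{dt}\big(t(1-t)\dot P_k\big)=k(k+1)P_k,\qquad\int_0^1t(1-t)\dot P_k\dot P_l=k(k+1)\delta_{kl}. \tag{11}$$

First let $\beta=1$. Put $U(t)=\int_0^tIg-tS_K$, where $S_K=O(K^{-2})$. Then $U(0)=U(1)=0$ and
$$\dot U=\sum_{k=1}^{K-1}c_kP_k,\qquad c_k=\sum_jw_jg_jP_k(\tau_j).$$
The function $|U|^2/(t(1-t))$ is a polynomial of degree at most $2K-2$ that vanishes at $1$. By (2), exactness and (11),
$$\|U\|_K^2\le C\sum_{j<K}\frac{w_j|U_j|^2}{\tau_j(1-\tau_j)}=C\int_0^1\frac{|U|^2}{t(1-t)}=C\sum_{k=1}^{K-1}\frac{|c_k|^2}{k(k+1)} .$$

Let $S(t)=S_j$ on $[\tau_j,\tau_{j+1})$ for $1\le j\le K-2$, and $S=0$ elsewhere. Summation by parts gives
$$c_k=-\int_0^1S\dot P_k+S_{K-1}P_k(\tau_{K-1})+(S_K-S_{K-1})P_k(1).$$
The last two terms are $O(\sqrt k\,K^{-2})$. By (2), $|S|^2/(t(1-t))\le CK^{-2}$. Bessel's inequality for the orthonormal functions $\sqrt{t(1-t)/(k(k+1))}\,\dot P_k$ now gives
$$\|U\|_K^2\le C(K^{-2}+K^{-4}\log K),$$
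which proves the case $\beta=1$.

For general $\beta$, write
$$\beta_jg_j=\frac{\beta_jS_j-\beta_{j-1}S_{j-1}}{w_j}-\frac{(\beta_j-\beta_{j-1})S_{j-1}}{w_j}.$$
The first sequence has weighted partial sums $\beta_jS_j$, so the previous case applies. The second is $O(\|\beta\|_{C^1}/K)$ by (2), so (4) applies. $\square$

## B PROOF OF THE INVERSE ESTIMATE

Write $E=Q+\alpha\omega$, where $Q=IE$ has degree at most $K-1$. By (2) and (4), $\|Q\|_{L^2}\le C\varepsilon$. The Legendre expansion gives $\|Q\|_\infty\le K\|Q\|_{L^2}$. Hence $|\alpha|=|E(0)-Q(0)|\le CK\varepsilon$.

i) Exactness and (11) give
$$\sum_jw_j\tau_j(1-\tau_j)|\dot Q_j|^2=\int_0^1t(1-t)|\dot Q|^2\le CK^2\varepsilon^2 .$$
Take $\gamma=(-1)^{K+1}\sqrt{K/\pi}\,\alpha$. By (3), $\xi_j=\dot Q_j+O(\sqrt K\varepsilon)$ on $\mathcal M$, where $w_j\asymp1/K$. This proves i).

ii) Integrate a polynomial approximation of $\dot\phi$ and subtract a linear term. This gives a polynomial $\Phi$ of degree at most $K-2$, vanishing at $0$ and $1$, with $\|\Phi-\phi\|_{C^1}=O(K^{-\infty})$. By exactness,
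$$\sum_jw_j\Phi_j\dot E_j=-\int_0^1\dot\Phi E=-\sum_jw_j\dot\Phi_jE_j ,$$
which has modulus at most $C\|\dot\Phi\|_\infty\varepsilon$. Since $\|\omega\|_\infty\le K$, Markov's inequality gives $\|\dot E\|_\infty\le CK^4\varepsilon$. So replacing $\Phi$ by $\phi$ costs $O(K^{-\infty})\varepsilon$. $\square$

## C RECOVERY BELOW THE NOISE THRESHOLD

We prove Theorem 4.1 i). By (4) and (5), the true model has loss $o(K^{-2})$. Take any sequence of fits with such a loss. It suffices to find a subsequence along which $\Delta(F)\to0$.

Apply (6) with $u=x^*$. As in Section 3.3, every $t\in[\frac14,\frac34]$ is a limit of nodes of even index along which
$$F(y_j,Z_j)-\psi_j\gamma\to F^*(x^*(t),z^*(t)). \tag{12}$$

**Two coordinates.** First restrict $F$, $F^*$ and $\gamma$ to two coordinates in which $b\wedge c\not\equiv0$. If the coefficient of $z^2$ is nonzero, scaling $z$ and completing the square give
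$$F=\tilde a(x)+h(x)z\,n+z^2m,$$
where $(m,n)$ is an orthonormal frame and $h$ is affine. Then $T(x,F(x,z))\equiv0$ for
$$T(x,v)=\big(n\cdot(v-\tilde a)\big)^2-h^2\,m\cdot(v-\tilde a).$$
If the coefficient of $z^2$ is zero, take instead a nonzero relation $T$ that is affine in $v$ and of degree at most $3$ in $x$.

A fixed change of the hidden variable affects neither the hypotheses nor the conclusion. We may therefore put $F^*$ in the same form, with data $a,h^*\neq0,m^*,n^*$ and relation $T^*$.

Normalize $T(x,v+s\gamma)$ and pass to a limit $T_\infty\neq0$. By (12), the elimination of $\psi$ in Section 3.3, and algebraic independence,
$$T_\infty(s,x,F^*(x,z))\equiv0 .$$
A quadratic that vanishes on a parabola is a multiple of its equation. So $T_\infty=k(s,x)T^*$ wherever $h^*(x)\ne0$. The terms of degree two in $v$ have coefficients independent of $(s,x)$, so $k$ is a nonzero constant. The case of an affine $T$ is thus eventually excluded. Since $|n|=1$, the normalizing factors converge to $k$, and
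$$T(x,v+s\gamma)\to T^*(x,v).$$
Hence $T\to T^*$ and $\gamma\cdot\nabla_vT\to0$. The two components of $\nabla_vT^*$ are linearly independent, so $\gamma\to0$ in these two coordinates.

We now compare coefficients in $T\to T^*$.

- The quadratic terms in $v$ give $n\to n^*$, after a choice of sign.
- The linear terms give $2(n\cdot\tilde a)n+h^2m\to2(n^*\cdot a)n^*+(h^*)^2m^*$. Hence $n\cdot\tilde a\to n^*\cdot a$ and $m\to m^*$. Also $h\to h^*$, after replacing $z$ by $-z$ if needed.
- The remaining terms give $m\cdot\tilde a\to m^*\cdot a$.

So these two components of $F$ converge. By (12), $Z_j\to z^*(t)$ along the chosen nodes, except at the finitely many $t$ with $h^*(x^*(t))=0$.

**Other coordinates.** The function $\psi$ and the monomials of degree at most two in $(x^*,z^*)$ are linearly independent. Choose nonexceptional times at which their evaluation matrix is invertible. At these times, each remaining component of (12) is a linear system for $\gamma^{(i)}$ and the coefficients of $F^{(i)}$. Its matrix converges to an invertible one, so $F^{(i)}\to F^{*(i)}$. $\square$

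**Genericity.** For each $D$, consider the Wronskian at $t=0$ of the monomials of degree at most $D$ in $(t,x^*,z^*)$. It is a polynomial in the coefficients of the system and the initial value. To see that it is nonzero, take
$$\dot z=\lambda_0z,\quad\dot x^{(1)}=\lambda_1x^{(1)}+z,\quad\dot x^{(2)}=\lambda_2x^{(2)}+z^2,\quad\dot x^{(i)}=\lambda_ix^{(i)}\ \ (i>2),$$
with rationally independent $\lambda_i$. A generic solution generates all the $e^{\lambda_it}$, which together with $t$ are algebraically independent. Its Wronskian is thus nonzero at some time, which we may shift to zero. The exceptional parameters therefore lie in a countable union of null sets. The conditions on $b$ and $c$ also fail only on a null set.

## D INDEPENDENT GAUSSIAN NOISE

We prove Theorem 4.1 iii).

**Upper bound.** Choose an orthonormal frame $(m,n)$, depending only on $\nu_0$, with $n\cdot\nu_0=0$. Put $\Lambda=1+\max|\dot x^*|$, and choose signs $s_j$ by applying Lemma 3.1 to the sets $\{\pm\Lambda\}-n\cdot\dot x^*_j$. For large $V$ take
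$$F=(z^2-V)m+\Lambda V^{-1/2}z\,n,\qquad G=0,\qquad Z_j=s_j\sqrt{V+\big[A^{-1}(m\cdot(y-y_0))\big]_j}.$$
Then $m\cdot R=0$. As $V\to\infty$, Lemma 3.2 gives $n\cdot R=n\cdot\nu+O(1/K)$ in the norm $\|\cdot\|_K$. Rescaling $z$ removes $H$. By the law of large numbers, $L_K\le(1+o_P(1))\sigma^2$.

**Lower bound.** After changing the hidden variable, consider a fit with $\|F-F^*\|<\eta$ and $\|R\|_K^2\le2\sigma^2$. Since $c\ne0$, for small $\eta$ we have
$$|F(x,z)|\le C\,c\cdot F(x,z)+C'(1+|x|^2).$$
Exactness and integration by parts give
$$\sum_jw_j\tau_j(1-\tau_j)F_j=\sum_jw_j(2\tau_j-1)(y_j-y_0-R_j)=O_P(1).$$
Fix $\delta>0$ and call a node inner if it lies in $[\delta,1-\delta]$. The last two displays and (2) give, uniformly over these fits,
$$\sum_{k\text{ inner}}|F_k|=O_P(K). \tag{13}$$

Let $\mathbf e_k$ be the coordinate vectors of $\mathbb R^K$. Let $\mathcal V$ be spanned by the node values of polynomials of degree less than $\delta K$, together with $\mathbf e_k$ and $A\mathbf e_k$ for all $k$ that are not inner. By (2), we can fix $\delta$ so that $\dim\mathcal V\le K/8$ for large $K$. Let $\mathcal Q$ be the orthogonal projection onto $\mathcal V^\perp$, applied to each coordinate.

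The polynomial $\int_0^tI\mathbf e_k$ has a derivative of $L^2$ norm $\sqrt{w_k}$. By (11), its Legendre components of degree at least $\delta K$ have total $L^2$ norm $O(K^{-3/2})$. The same bound holds in the quadrature norm, since $P_K=\sqrt{(2K+1)/(2K-1)}\,P_{K-1}$ at the nodes. Inner weights are of order $1/K$, so
$$\|\mathcal QA\mathbf e_k\|_K=O(K^{-3/2}).$$

Consequently each coordinate of $K^{-1}\sum_j(\mathcal QA\mathbf e_k)_j\nu_j$ is Gaussian with standard deviation $O(\sigma K^{-2})$. A union bound and (13) give, uniformly over the fits,
$$\langle\nu,\mathcal QAF\rangle_K=O_P\big(\sigma\sqrt{\log K}/K\big)=o_P(\sigma^2).$$
Finally, $\mathcal QR=\mathcal Q\nu-\mathcal QAF+O(K^{-\infty})$, because $x^*$ is smooth and $\mathcal V$ contains the constants. The projection has rank at least $7K/8$ in each of two coordinates. Therefore
$$\|R\|_K^2\ge\|\mathcal Q\nu\|_K^2-o_P(\sigma^2)\ge\big(\tfrac74-o_P(1)\big)\sigma^2 .\qquad\square$$
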